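# Mimicking Through the Fog of War: Polynomial-Time Imitation of Opponents That React Only in Sight

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that sees only nearby opponents, and never their actions, may try to win by learning to predict them. We give conditions under which this provably works. We study finite-horizon tabular games against fixed opponents, with known sight rules and with the allies' observations pooled during training. We assume that a unit out of sight moves on its own, that units affect one another only through what is observed, and that a sighting shows a unit's whole state. Opponents may stay hidden for an entire episode. Under these conditions we obtain: (i) a polynomial-time imitator whose predictions are accurate under every ally policy, and which abstains often in only polynomially many training rounds; (ii) a polynomial reduction from learning a near-optimal team policy to planning against this imitator; and (iii) square-root regret when computation is unrestricted. The bounds are polynomial in the horizon, the inverse detection probability, and the numbers of units, visible unit states and local contexts. Dropping any one of the three conditions makes exponentially many episodes necessary in the worst case. In particular, this happens when one enemy sees one cell farther than the allies.

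## 1 Introduction

Many competitive benchmarks in multi-agent reinforcement learning (MARL), including SMACv2 (Ellis et al. 2022), are played under fog of war. Each ally observes a neighborhood that moves with it, and enemy actions are hidden. Training may pool the allies' observations, but each ally must act on its own.

Bui, Mai and Nguyen (2023) proposed to imitate the *next states* of neighboring enemies while training the allies, and reported large gains in win rate. They also showed that a change of size $\epsilon$ in the allies' policy, measured in KL divergence, moves their imitation objective by $O(\sqrt\epsilon)$. This leaves the question behind their method open. Can local sightings teach the allies enough about the enemies to play optimally, at polynomial cost?

There are three obstacles. The joint state space is exponential in the number of units. The behavior of an unwatched enemy is never observed directly, since an ally that comes to look also provokes a reaction. And failing to see an enemy is informative, so a correct prediction depends on everywhere the allies have looked since the last sighting.

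We answer the question for tabular games with fixed enemies, known sight rules and pooled training data, under three conditions:

- **(A1)** A unit that has no chance of being seen moves independently of all others.
- **(A2)** Units affect one another only through sightings and the allies' actions.
- **(A3)** A sighting shows the whole state of the unit.

*First*, we show that first-sighting probabilities satisfy linear equations with polynomially many unknown coefficients. These equations are stable, with constant 2, however the allies move.

*Second*, we build a least-squares imitator that is allowed to abstain. With high probability, every prediction it makes is accurate, including under policies that were never played. Whatever policies the allies try, it abstains often in only polynomially many rounds (Theorem 5). It runs in polynomial time and uses no optimization oracle.

*Third*, given a planner for a class of ally policies, we find a near-optimal policy in the class with polynomially many episodes and planner calls (Corollary 6). The class may consist of decentralized policies. With unrestricted computation, we obtain $\widetilde O(\sqrt K)$ regret in $K$ episodes (Theorem 7).

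*Finally*, none of (A1)–(A3) can be dropped (Theorem 8). This yields a sharp threshold. Suppose that (A2) and (A3) hold and that enemies out of sight ignore their teammates. Then polynomially many episodes suffice if the enemies' sight radius is at most the allies'. If it is larger by one, exponentially many can be necessary.

## 2 Related Work

**Opponent Modeling.** Predicting opponents from local observations has been studied mainly by experiment (Papoudakis, Christianos and Albrecht 2021; Bui, Mai and Nguyen 2023; Petran and Edelkamp 2026). We take the setting and the idea of predicting states from Bui et al. Our imitator differs from their IQ-Learn network, about which we make no claim.

**Partially Observable RL.** Polynomial sample bounds are known for revealing POMDPs and games (Liu et al. 2022a,b), for decodable POMDPs (Efroni et al. 2022), and for stable predictive state representations (Chen, Bai and Mei 2023). Golowich, Moitra and Rohatgi (2022) give an oracle-free quasipolynomial algorithm for observable POMDPs. These results need a decodability or conditioning assumption. They also scale with the number of joint states or the rank, which here can be exponential in the number of units.

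Several special cases of our model have been studied. Always-visible units form a factored MDP (Kearns and Koller 1999). Chen et al. (2023) treat one unit whose observations are lost independently of its state. In restless bandits (Ortner et al. 2012), whether an arm is observed is also independent of its hidden state. State-dependent missingness appears in search for a target with known motion (Brown 1980) and in the estimation of uncontrolled hidden Markov models (Perets, Kozdoba and Mannor 2022). We know of no earlier polynomial guarantee for many units with unknown dynamics, state-dependent visibility and reactions to the observer.

**Techniques.** Our linear equations are a form of the classical first-entrance decomposition (Kemeny, Snell and Knapp 1976). Abstention and its optimistic use come from KWIK learning (Li, Littman and Walsh 2008) and R-max (Brafman and Tennenholtz 2002). Liu and Moitra (2024), who assume conditional queries, also solve convex programs while sampling to keep errors from compounding. Our bias correction follows the idea of doubly robust estimation (Robins, Rotnitzky and Zhao 1994). The determinant potential is standard (Abbasi-Yadkori, Pál and Szepesvári 2011).

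## 3 Competitive Multi-Agent Setting with Fog of War

A game has $m$ *units*, counting allies and enemies, and lasts $H$ steps. Each unit has a finite state space containing a known set $\mathcal S$ of $S$ states that can be seen. Its other states are never seen, and their number is unrestricted. There is also a known set $\mathcal C$ of $C$ *contexts*.

The *law* of a unit consists of an initial distribution, *patrol kernels* $M_t(\cdot\mid y)$ and *reaction kernels* $P_t(\cdot\mid y,c)$. Laws are unknown, may differ between units, and are the same in every episode. An enemy's hidden action is averaged into its kernels.

Step $t$ proceeds as follows, with fresh randomness for each draw.

1. For $j=1,\dots,m$, a known rule maps the observations and ally actions so far to a *sight field* $\rho^j_t:\mathcal S\to\{0\}\cup[p,1]$, where $p>0$. We extend it by zero outside $\mathcal S$. If unit $j$ is in state $y$, the observation is $o^j_t=y$ with probability $\rho^j_t(y)$, and $o^j_t=\bot$ otherwise.
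2. The allies choose their actions.
3. A known rule maps the observations and ally actions so far to *context fields* $c^j_t:\mathcal S\to\mathcal C$. Unit $j$ moves from $y$ by its kernel $P_t(\cdot\mid y,c^j_t(y))$ if $\rho_t^j(y)>0$, and by its kernel $M_t(\cdot\mid y)$ otherwise.

This protocol is the formal meaning of (A1)–(A3). When $p<1$, an enemy may react without being detected.

A *policy* is a program that chooses the allies' actions from observations and a random seed. In a decentralized policy, each ally reads only its own view. The reward $R\in[0,1]$ is a known function of the episode's observations and actions, and $V(\pi)$ is its expectation under $\pi$.

The *record* consists of the seed and the observations. Given the policy, it determines all actions and fields. Each pair $(t,j)$ is a *slot*, and there are $T=mH$ slots.

**Sight Radii.** List the allies first and give them $\rho\equiv1$. For an enemy, let $\rho=1$ within distance $r_\alpha$ of some ally and $\rho=0$ elsewhere. Suppose that enemies react to allies only within distance $r_e$, and ignore their teammates while out of sight. Then (A1) holds whenever $r_e\le r_\alpha$. A context may describe a unit's own action and its sighted neighbors. With a bounded number of relevant neighbors, $C$ is polynomial in $S$ and the number of actions per ally.

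## 4 Opponent Behavior Prediction

All proofs are in the appendix.

### 4.1 A Linear Description of First Sightings

Fix a unit $j$, whose index we usually omit. A *node* is a pair $z=(s,y)\in[H]\times\mathcal S$, and there are $N=HS$ nodes. A *source* is either a symbol $u_0$ or a pair $(z,c)$ of a node and a context. Nodes and sources together index $d=N(C+1)+1$ coordinates, with unit vectors $e_i$.

Each coordinate starts a *free run*:

- From the node $(s,y)$, the run starts at step $s$ in state $y$.
- From the source $((s,y),c)$, it starts at step $s+1$ with distribution $P_s(\cdot\mid y,c)$.
- From $u_0$, it starts at step 1 with the initial distribution.

The run then follows the patrol kernels. Let $g_z\in[0,1]^d$ list the probabilities that these runs pass through the node $z$. These vectors depend only on the unit's law.

Now fix a record up to, but excluding, slot $(t,j)$. Let $t_0<t$ be the step of the unit's last sighting, with $t_0=0$ if there is none. The current *excursion* has source $u=((t_0,o_{t_0}),c_{t_0}(o_{t_0}))$, or $u_0$ if $t_0=0$. Its watched nodes are
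$$\mathcal W=\{(s,y):t_0<s\le t,\ \rho_s(y)>0\}.$$

Hold the fields fixed and run the unit from $u$ under the protocol of Section 3. Let $h(z)$ be the probability that it is first sighted at $z$. Let $w_s$ be the probability that it is not sighted through step $s$, so $w_{t_0}=1$. Define
$$\lambda_s(y)=h(s,y)/w_{s-1},\qquad |\lambda_s|=\textstyle\sum_y\lambda_s(y),$$
with $0/0=0$ throughout. Then $w_s=w_{s-1}(1-|\lambda_s|)$.

For $z=(s,y)\in\mathcal W$ and $f\in\mathbb R^{\mathcal W}$, set
$$b_z=\frac{\mathbf 1\{s<t\}\,(1-\rho_s(y))\,e_{(z,c_s(y))}-e_z}{\rho_s(y)},\qquad x(f)=e_u+\sum_{z\in\mathcal W}f(z)\,b_z .$$
The learner knows the affine map $x$, and $\|b_z\|_1\le2/p$.

**Proposition 1.** *(a) Given the record, $o^j_t=y$ has probability $\lambda_t(y)$.*

*(b) $\langle x(h),g_z\rangle=0$ for all $z\in\mathcal W$.*

*(c) Every $f\in\mathbb R^{\mathcal W}$ satisfies*
$$\|f-h\|_1\le2\sum_{z\in\mathcal W}|\langle x(f),g_z\rangle| .$$

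The vectors $g_z$ need not be identifiable. By (c), it is enough to find an $f$ for which $x(f)$ is *known* to be almost orthogonal to them.

### 4.2 An Imitator That Can Abstain

Given $\epsilon\in(0,1)$, we use the parameters
$$\sigma=\frac{\epsilon}{4T},\qquad \Lambda=\frac{15H}{p\sigma},\qquad B=\sqrt{d+\ell},$$
$$\eta=\frac{\sigma\epsilon}{100\,T\Lambda BmN^{3/2}d},\qquad \kappa=\frac{\eta\sigma}{8B\sqrt N},\qquad \gamma=\frac{\kappa\epsilon}{8mN\sqrt d}.$$
Here $\ell$ is the least positive integer for which the resulting $\gamma$ satisfies
$$2^\ell>(1+\ell\Lambda^2/\gamma^2)^d.\tag{1}$$
The ratio $\Lambda/\gamma$ is at most $d+\ell$ times a polynomial in $m,H,S,C,1/p,1/\epsilon$. Hence $\ell=\widetilde O(d)$, where $\widetilde O$ hides logarithmic factors.

For each unit and node, the imitator stores a $d\times d$ matrix $A_z\succeq I$, initially $I$. Let $F_z$ be its inverse Cholesky factor, so that $F_z^\top F_z=A_z^{-1}$. The imitator reads a record slot by slot and stops at its first abstention.

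**Algorithm 1: Prediction at slot $(t,j)$.**

1. From the earlier predictions, compute $\hat w_{t-1}=\prod_{t_0<s<t}(1-|\hat\lambda_s|)$. If $\hat w_{t-1}<\sigma$, abstain with the label *rare*.
2. Solve the least-squares problem
$$\Delta^2=\min_{f\in\mathbb R^{\mathcal W}}\sum_{z\in\mathcal W}\|F_z\,x(f)\|_2^2,$$
and let $\hat f$ be the minimizer, extended by zero. If $\Delta>\kappa$, abstain with the label *unfamiliar*.
3. Put $a(y)=\max\{\hat f(t,y),0\}$ and $w'=\max\{1-\sum_{s<t,y}\hat f(s,y),\ |a|\}$. Predict $y$ with probability $\hat\lambda_t(y)=a(y)/w'$, and $\bot$ with the remaining probability.

We call the imitator *valid* if $g_z^\top A_zg_z\le B^2$ for every unit and node. It is valid initially.

**Proposition 2.** *Suppose the imitator is valid. At every slot it reaches, on any record, $|\hat w_{t-1}-w_{t-1}|\le\sigma/2$. Whenever it predicts, $\|\hat\lambda_t-\lambda_t\|_1\le\eta$.*

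### 4.3 Effect of the Allies' Policies on the Imitator

**Learning from Abstentions.** Fix a policy and run the imitator along a real episode. If it stops as unfamiliar at slot $(t,j)$, put
$$X=x(h)/w_{t-1},\qquad v_{j,z}=F_z\,x(\hat f)/\Delta\quad(z\in\mathcal W).$$
All other $v_{j',z}$ are zero. If there is no unfamiliar stop, all these vectors are zero. Define $\Theta_{j,z}=\mathbb E[Xv_{j,z}^\top]$.

**Proposition 3.** *For a valid imitator, $\Theta_{j,z}^\top g_{j,z}=0$ for all $j,z$, and*
$$\sum_{j,z}\operatorname{tr}(F_{j,z}\Theta_{j,z})\ge\kappa\,\Pr[\text{unfamiliar}].$$

Frequent unfamiliar stops therefore supply new linear constraints on $g$. The difficulty is that $X$ involves the unknown $h$. Substituting earlier predictions introduces a first-order error in $\eta$, while the signal $\kappa$ is smaller than $\eta$. Nor can we simply repeat the excursion, because its fields depend on the random behavior of other units. We instead construct an estimator with bias of order $\eta^2$.

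**A Second-Order Estimator.** On a record with an unfamiliar stop at $(t,j)$, define
$$\hat\beta_{t_0}=e_u,\qquad \hat\beta_s=\frac{\hat\beta_{s-1}+\sum_y\hat\lambda_s(y)b_{(s,y)}}{1-|\hat\lambda_s|}\quad(t_0<s<t).\tag{2}$$
Sums involving $b_{(s,y)}$ range over watched states. From one real episode, form $Y_{j,z}$ by adding the following terms.

- *Direct term.* If the real episode has an unfamiliar stop at $(t,j)$, add
$$\Big(\hat\beta_{t-1}+\sum_y\mathbf 1\{o^j_t=y\}\,b_{(t,y)}\Big)v_{j,z}^\top .$$
- *Corrections.* For each slot $(s,j)$ at which the imitator predicted, simulate a *branch*. Keep the record before that slot, and write $\bot$ in it and in all later slots of unit $j$. Sample the other slots from the imitator, stopping at its first abstention on any unit. If the branch has an unfamiliar stop at a slot of unit $j$, add
$$\sum_y\big(\mathbf 1\{o^j_s=y\}-\hat\lambda_s(y)\big)\big(b_{(s,y)}+\hat\beta_s\big)v_{j,z}^\top .$$
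Here $o^j_s$ is the real observation, and everything else is computed on the branch.

**Proposition 4.** *We always have $\|Y_{j,z}\|_F\le\Lambda$. For a valid imitator,*
$$\|\mathbb EY_{j,z}-\Theta_{j,z}\|_F\le\tfrac23T\Lambda\eta^2\le\frac{\gamma}{2\sqrt d}.$$

**Algorithm 2: One training round with policy $\pi$.**

1. Play $n$ episodes with $\pi$, and let $\hat\Theta_{j,z}$ be the average of $Y_{j,z}$.
2. For each $j,z$ with $\|F_{j,z}\hat\Theta_{j,z}\|_F\ge\gamma$, add $\gamma^{-2}\hat\Theta_{j,z}\hat\Theta_{j,z}^\top$ to $A_{j,z}$.

A round is *quiet* if no matrix changes.

**Theorem 5.** *In any game of Section 3, run $J$ rounds with arbitrary, adaptively chosen policies and*
$$n=\lceil8\Lambda^2d^3\gamma^{-2}\ln(2mNd^2J/\delta)\rceil .$$
*At most $L=mN\ell=\widetilde O(mH^2S^2C)$ rounds are not quiet. With probability at least $1-\delta$, the following also hold.*

*(a) At all times, for every policy and record, each prediction is within $\epsilon/(4T)$ of the true observation law in total variation.*

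*(b) In each quiet round, the imitator abstains with probability at most $3\epsilon/4$ on a real episode of that round's policy.*

*Each round and each prediction takes time polynomial in $m,H,S,C,1/p,1/\epsilon$ and $\ln(J/\delta)$.*

Time counts real arithmetic operations, square roots, random draws, and evaluations of the policy and the known rules.

## 5 Imitation-Based Policy Learning

### 5.1 A Polynomial Reduction to Planning

Let $\hat V(\pi)$ be the expected reward when all observations are sampled from the imitator and an abstention pays 1. An *$\epsilon'$-planner* for a policy class $\Pi$ returns $\pi\in\Pi$ with $\hat V(\pi)\ge\sup_\Pi\hat V-\epsilon'$. It needs no real episodes.

**Algorithm 3: Mimic and plan.** Call the planner and run a training round with its policy. Repeat until a round is quiet, then return that round's policy $\hat\pi$.

**Corollary 6.** *In any game of Section 3, run Algorithm 3 with an $\epsilon'$-planner and $J=L+1$. It uses at most $L+1$ planner calls, polynomially many episodes, and polynomial time outside the planner. With probability at least $1-\delta$,*
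$$V(\hat\pi)\ge\sup_{\pi\in\Pi}V(\pi)-2\epsilon-\epsilon'.$$
*If it is run with $R\equiv0$, then with the same probability the final imitator simulates the whole record within total variation $2\epsilon+\epsilon'$, simultaneously for all $\pi\in\Pi$.*

### 5.2 Square-Root Regret with Unrestricted Computation

The polynomials above have high degree. If computation is free, Proposition 1 can instead be combined with the optimistic maximum likelihood method of Liu et al. (2022a).

**Theorem 7.** *For every policy class $\Pi$ and every $K,\delta$, there is a learner such that, in any game of Section 3, with probability at least $1-\delta$,*
$$\sum_{k=1}^K\Big(\sup_{\pi\in\Pi}V(\pi)-V(\pi_k)\Big)=\widetilde O\big(p^{-1}mH^5S^{5/2}C\sqrt K\big).$$

The exponent of $K$ is optimal, since the model contains two-armed bandits.

## 6 Necessity of the Three Conditions

We adapt the combination lock of Krishnamurthy, Agarwal and Langford (2016). One ally moves on the integer line with actions $\{-1,0,1\}$ and sight radius $r\ge3$. All states are shown at the last step $H\ge3$. A learner *succeeds* on a family of games if its output policy has expected win rate at least $3/4$ in each of them.

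**Theorem 8.** *For each relaxation below, there is a family of games with at most two enemies and $O(H+r)$ states per unit. Each game can be won surely, but success after $k$ episodes requires $k+1\ge3^{H-2}/4$.*

*(a) An enemy reacts to the ally at distance $r+1$, violating only (A1).*

*(b) All sight radii equal $r$, but an enemy out of the ally's sight reacts to a teammate, violating only (A1).*

*(c) An unseen enemy affects the ally's state, violating only (A2).*

*(d) Sightings before step $H$ omit one bit of an enemy's state, violating only (A3).*

*Within the model of Section 3, success can require $k+1=\Omega(\min\{3^H,1/(Hp)\})$.*

## 7 Conclusion

Under (A1)–(A3), pooled local sightings suffice to imitate fixed opponents in polynomial time, and learning a near-optimal response reduces to planning. None of the three conditions can simply be removed. Our results do not make planning itself efficient, and the number of contexts can be large in crowded games. Function approximation and enemies that adapt between episodes remain open.

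## Appendix: Missing Proofs

Besides Hoeffding's inequality, we use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale starting at 1 ever reaches $a$ with probability at most $1/a$.
- *Stepwise coupling.* The total variation between two sequential processes is at most the expected sum, under either one, of their one-step total variations. Two observation laws with sighting probabilities $\lambda,\lambda'$ differ by at most $\|\lambda-\lambda'\|_1$ in total variation.
- For $\Sigma\succeq0$, we have $\det(I+\Sigma)\ge1+\operatorname{tr}\Sigma$.

On records of probability zero, the true observation law means the one given by $\lambda$.

### A.1 Proof of Proposition 1

**(a)** Fix the record, and hence all fields. The joint probability of its observations and the hidden paths is a product with one factor per unit. So the conditional law of unit $j$'s path is obtained by fixing its fields in advance and conditioning on its own observations. By the Markov property at the last sighting, the required probability is $h(t,y)/w_{t-1}$.

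**(b)** Let $\bar P_s$ be the kernel for moving without being sighted:
$$\bar P_s(\cdot\mid y)=\begin{cases}(1-\rho_s(y))\,P_s(\cdot\mid y,c_s(y))&\text{if }\rho_s(y)>0,\\ M_s(\cdot\mid y)&\text{otherwise.}\end{cases}$$
Let $q_{t_0+1}$ be the starting distribution of the run from $u$, and put $q_{s+1}=q_s\bar P_s$. Then $h(s,y)=\rho_s(y)q_s(y)$.

Let $G_s(e_i)$ be the distribution at step $s$ of the free run from $i$, or zero if that run starts later. Extend $G_s$ linearly. For a given $f$, define
$$\nu_s=G_s\Big(e_u+\sum_{(s',y)\in\mathcal W,\ s'<s}f(s',y)\,b_{(s',y)}\Big),\qquad \psi(z)=\langle x(f),g_z\rangle .$$
Among the terms of $x(f)$ at steps $s'\ge s$, only the coordinate $e_{(s,y)}$ contributes to $\psi(s,y)$. Thus
$$\psi(s,y)=\nu_s(y)-f(s,y)/\rho_s(y).\tag{3}$$
For $s<t$ we have $G_{s+1}(b_{(s,y)})=(\bar P_s-M_s)(\cdot\mid y)/\rho_s(y)$. Using (3), with sums over watched states,
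$$\begin{aligned}\nu_{s+1}&=\nu_sM_s+\sum_y\big(\nu_s(y)-\psi(s,y)\big)(\bar P_s-M_s)(\cdot\mid y)\\&=\nu_s\bar P_s-\sum_y\psi(s,y)\,(\bar P_s-M_s)(\cdot\mid y).\end{aligned}\tag{4}$$
Also $\nu_{t_0+1}=q_{t_0+1}$. If $f=h$ and $\nu_s=q_s$, then (3) gives $\psi(s,\cdot)=0$, and (4) gives $\nu_{s+1}=q_{s+1}$. This proves (b) by induction.

**(c)** For general $f$, put $D_s=\nu_s-q_s$. Row $y$ of $\bar P_s$ has mass $1-\rho_s(y)$, so (4) implies
$$\|D_{s+1}\|_1\le\|D_s\|_1-\|\rho_sD_s\|_1+\sum_y(2-\rho_s(y))\,|\psi(s,y)|.$$
Sum over $t_0<s<t$, and use $D_{t_0+1}=0$ and $\|\rho_tD_t\|_1\le\|D_t\|_1$. This gives
$$\sum_{s=t_0+1}^t\|\rho_sD_s\|_1\le\sum_{(s,y)\in\mathcal W}(2-\rho_s(y))\,|\psi(s,y)|.$$
By (3), $f-h=\rho D-\rho\psi$ on $\mathcal W$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Proposition 2

We use induction over slots. The earlier predictions in the excursion are $\eta$-accurate. Comparing the two products gives $|\hat w_{t-1}-w_{t-1}|\le H\eta\le\sigma/2$.

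Suppose the imitator predicts. Then $w:=w_{t-1}\ge\sigma/2$. Validity gives $|\langle x,g_z\rangle|\le B\|F_zx\|_2$ for every $x$. By Proposition 1(c) and Cauchy–Schwarz,
$$\|\hat f-h\|_1\le2B\sqrt N\,\Delta\le\eta\sigma/4 .$$
Hence $\|a-h(t,\cdot)\|_1\le\eta\sigma/4$. The first entry in the maximum defining $w'$ is within $\eta\sigma/4$ of $w$, and the second is at most $w+\eta\sigma/4$. So $|w'-w|\le\eta\sigma/4$. Since $|a|\le w'$,
$$\|\hat\lambda_t-\lambda_t\|_1\le\frac{|a|}{w'}\cdot\frac{|w-w'|}{w}+\frac{\|a-h(t,\cdot)\|_1}{w}\le\eta .\qquad∎$$

### A.3 Proof of Proposition 3

At an unfamiliar stop, Proposition 2 gives $w_{t-1}\ge\sigma/2$, so $X$ is well defined. If $v_{j,z}\ne0$, the stop belongs to unit $j$ and $z\in\mathcal W$. Then $\langle X,g_{j,z}\rangle=0$ by Proposition 1(b), which proves the first claim.

The normal equations of the least-squares problem give
$$\sum_{z\in\mathcal W}\big\langle F_zx(\hat f),\ F_z(x(h)-x(\hat f))\big\rangle=0 .$$
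Therefore $\sum_zv_{j,z}^\top F_zX=\Delta/w_{t-1}\ge\kappa$ at every unfamiliar stop. Taking expectations proves the second claim. ∎

### A.4 Proof of Proposition 4

**Size.** Consider a record or branch with an unfamiliar stop at $(t,j)$. Unrolling (2) gives
$$\hat w_s\hat\beta_s=e_u+\sum_{t_0<s'\le s}\hat w_{s'-1}\sum_y\hat\lambda_{s'}(y)\,b_{(s',y)}.$$
The weights on the vectors $b$ sum to $1-\hat w_s$, and $\hat w_s\ge\sigma$ for $s<t$. Hence $\|\hat\beta_s\|_1\le3/(p\sigma)$, and $\|b_z+\hat\beta_s\|_1\le5/(p\sigma)$. Also $\|v_{j,z}\|_2\le1$.

The direct term thus has norm at most $5/(p\sigma)$. Each of the at most $H$ corrections has norm at most $10/(p\sigma)$. The total is at most $\Lambda$.

**An exact expansion of $X$.** Now assume validity. Define $\beta_s$ by (2) with $\lambda$ in place of $\hat\lambda$. Unrolling as above shows that
$$X=\beta_{t-1}+\sum_y\lambda_t(y)\,b_{(t,y)}.$$
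Subtracting the two recursions gives
$$(1-|\lambda_s|)(\beta_s-\hat\beta_s)=\beta_{s-1}-\hat\beta_{s-1}+\xi_s,$$
where
$$\xi_s=\sum_y\big(\lambda_s(y)-\hat\lambda_s(y)\big)\big(b_{(s,y)}+\hat\beta_s\big).$$
Multiply by $w_{s-1}$ and telescope to obtain
$$X=\hat\beta_{t-1}+\sum_y\lambda_t(y)\,b_{(t,y)}+\sum_{t_0<s<t}\frac{w_{s-1}}{w_{t-1}}\,\xi_s .\tag{5}$$
By Proposition 2, $\|\xi_s\|_1\le5\eta/(p\sigma)$.

**Expectations.** Multiply (5) by $v_{j,z}^\top$ and take expectations. By Proposition 1(a), the first two terms give the mean of the direct term.

For the remaining terms, fix $s$. Define the *ideal branch* at $(s,j)$ like the simulated one, but sample the other units from their true observation laws. On either branch, set $\xi_sv_{j,z}^\top=0$ unless the branch is started and has an unfamiliar stop on unit $j$.

Consider a record with an unfamiliar stop at $(t,j)$ and $t_0<s<t$. Given the seed, its real probability is the product of the true probabilities of its observations. The factors at slots $(s,j),\dots,(t-1,j)$ multiply to $w_{t-1}/w_{s-1}>0$. Removing them leaves exactly the probability of this record under the ideal branch. Hence
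$$\mathbb E\Big[\mathbf 1\{t_0<s<t\}\frac{w_{s-1}}{w_{t-1}}\,\xi_sv_{j,z}^\top\Big]=\mathbb E_{\rm ideal}\big[\xi_sv_{j,z}^\top\big].$$

Given the record before $(s,j)$, the real observation $o^j_s$ is independent of the simulated branch and has sighting probabilities $\lambda_s$. So the correction for $s$ has mean $\mathbb E_{\rm simulated}[\xi_sv_{j,z}^\top]$.

By Proposition 2 and stepwise coupling, the two branches differ by at most $T\eta$ in total variation. Summing over $s$, the bias is at most
$$H\cdot2T\eta\cdot\frac{5\eta}{p\sigma}=\frac23T\Lambda\eta^2=\frac{\eta\sigma\epsilon}{150\,BmN^{3/2}d}\le\frac{\eta\sigma\epsilon}{128\,BmN^{3/2}d}=\frac{\gamma}{2\sqrt d}.\qquad∎$$

### A.5 Proof of Theorem 5

**Number of changes.** A change multiplies $\det A$ by
$$\det\big(I+\gamma^{-2}F\hat\Theta\hat\Theta^\top F^\top\big)\ge1+\gamma^{-2}\|F\hat\Theta\|_F^2\ge2 .$$
Since $\|\hat\Theta\|_F\le\Lambda$, after $k$ changes we have $2^k\le\det A\le(1+k\Lambda^2/\gamma^2)^d$. By (1), no matrix changes $\ell$ times. There are $mN$ matrices, so at most $L$ rounds are not quiet.

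**Part (a).** Given the past and the round's policy, the $n$ samples of $Y$ are independent, with entries in $[-\Lambda,\Lambda]$. Apply Hoeffding's inequality with a union bound over all entries, matrices and rounds. With probability at least $1-\delta$, always
$$\|\hat\Theta-\mathbb EY\|_F\le d\Lambda\sqrt{2\ln(2mNd^2J/\delta)/n}\le\frac{\gamma}{2\sqrt d}.$$
We work on this event and prove validity by induction over rounds.

If the imitator is valid at the start of a round, Proposition 4 gives $\|\hat\Theta-\Theta\|_F\le\gamma/\sqrt d$. Since $\Theta^\top g=0$ and $\|g\|_2\le\sqrt d$, it follows that $\|\hat\Theta^\top g\|_2\le\gamma$. Each change therefore increases $g^\top Ag$ by at most 1. This quantity starts at no more than $d$, so it stays at most $d+\ell=B^2$. Proposition 2 now gives (a), because $\eta\le\epsilon/(4T)$.

**Part (b).** Each $F$ has operator norm at most 1. In a quiet round we therefore have $\|F\Theta\|_F\le2\gamma$ for every matrix. By Proposition 3,
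$$\Pr[\text{unfamiliar}]\le2\gamma mN\sqrt d/\kappa=\epsilon/4 .$$

At a rare stop, Proposition 2 gives $w_{t-1}<3\sigma/2$. Condition on an excursion of unit $j$ starting at $t_0$. By Proposition 1(a), the process
$$\mathbf 1\{\text{no sighting at steps }t_0+1,\dots,s\}/w_s$$
is a nonnegative supermartingale starting at 1. By Ville's inequality, this excursion causes a rare stop with probability at most $3\sigma/2$. There are $T$ pairs $(j,t_0)$, so $\Pr[\text{rare}]\le3\epsilon/8$. The two bounds sum to less than $3\epsilon/4$.

**Time.** A prediction solves a least-squares problem in at most $N$ variables. An episode generates at most $T$ branches, each with at most $T$ predictions. The matrices are $d\times d$, and $n$ is polynomial in the stated quantities. ∎

### A.6 Proof of Corollary 6

One of the first $L+1$ rounds is quiet. Work on the event of Theorem 5. For every policy, the simulated record and the real record, both stopped at the first abstention, differ by at most $\epsilon/4$ in total variation.

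An abstention pays the largest possible reward, so $V(\pi)\le\hat V(\pi)+\epsilon/4$ for all $\pi$. For the policy of the quiet round, Theorem 5(b) gives $V(\hat\pi)\ge\hat V(\hat\pi)-\epsilon$. Together with the planner's guarantee, these inequalities prove the first claim.

If $R\equiv0$, then $\hat V$ is the probability of abstention in simulation, and $\hat V(\hat\pi)\le\epsilon$. Hence $\hat V(\pi)\le\epsilon+\epsilon'$ on all of $\Pi$. Adding the coupling error proves the second claim. ∎

### A.7 Proof of Theorem 7

**Comparing two laws.** Fix a unit $j$ with true law $\theta$ and a candidate law $\theta'$, whose quantities carry primes. Put $\phi_z=g'_z-g_z$ and
$$E_i(\pi,\theta')=\mathbb E_\pi\sum_{s=1}^H\|\lambda_s-\lambda'_s\|_1^i\qquad(i=1,2),$$
with expectation in the true game.

For each $t_0\in\{0,\dots,H-1\}$, generate an excursion as follows. Play $\pi$ through slot $(t_0,j)$ and discard the outcome unless unit $j$ is sighted there. For $t_0=0$, skip this stage. Then continue up to slot $(H,j)$, writing $\bot$ for unit $j$ and sampling the others from their true observation laws.

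Let $\mu_\pi$ be the sum of these $H$ subprobability measures. The factorization used in A.4 gives
$$E_i(\pi,\theta')=\int\sum_{s>t_0}w_{s-1}\|\lambda_s-\lambda_s'\|_1^i\,d\mu_\pi .$$

We have $w_{s-1}(\lambda_s-\lambda'_s)=(h-h')(s,\cdot)+(w'_{s-1}-w_{s-1})\lambda'_s$, and its $\ell_1$ norm is at most $\|h-h'\|_1$. Apply Proposition 1(c) to $\theta'$ with $f=h$, and Proposition 1(b) to $\theta$. This yields
$$E_1(\pi,\theta')\le2H\sum_z\int\mathbf 1\{z\in\mathcal W\}\,|\langle x(h),\phi_z\rangle|\,d\mu_\pi .\tag{6}$$

In the other direction, note that $|\langle b_{z'},g'_z\rangle|\le1/p$. For $z\in\mathcal W$, Proposition 1(b) for both laws and stepwise coupling give
$$|\langle x(h),\phi_z\rangle|=|\langle x(h)-x(h'),g'_z\rangle|\le\frac{\|h-h'\|_1}{p}\le\frac2p\sum_sw_{s-1}\|\lambda_s-\lambda_s'\|_1 .$$
Define $\Sigma_{\pi,z}=\int\mathbf 1\{z\in\mathcal W\}\,x(h)x(h)^\top d\mu_\pi$, which does not depend on $\theta'$. By Cauchy–Schwarz and $\|x(h)\|_1\le3/p$,
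$$\phi_z^\top\Sigma_{\pi,z}\phi_z\le\frac{4H}{p^2}E_2(\pi,\theta'),\qquad\operatorname{tr}\Sigma_{\pi,z}\le\alpha:=\frac{9H}{p^2}.\tag{7}$$

**A finite class.** Partition $[0,1]^{Nd}$ into cubes of side at most $\zeta=p\delta/(18mKH^2N)$. For each cube containing the table $(g_z)_z$ of some law, select one such law. The resulting class $\mathcal N$ has at most $(1+1/\zeta)^{Nd}$ elements.

Replace every true law by its representative. By (6), this changes the distribution of an episode by at most $6mH^2N\zeta/p=\delta/(3K)$, under any policy. It thus changes the distribution of the whole interaction by at most $\delta/3$, and the regret of any policy sequence by less than 1. We may therefore assume that all true laws lie in $\mathcal N$.

**The learner.** Let $\iota=Nd\ln(1+1/\zeta)+\ln(3m/\delta)$. For each unit, let $\mathcal L(\theta')$ be the sum of the log-probabilities that $\theta'$ assigned to that unit's past observations, including $\bot$. Keep the laws in $\mathcal N$ whose score is within $2\iota$ of the maximum.

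In episode $k$, choose $\pi_k\in\Pi$ and one kept law $\theta^j_k$ per unit to maximize the value jointly, up to $1/K$. Play $\pi_k$.

**Concentration.** Let $\Gamma(\theta')$ be the sum of $\|\lambda_s-\lambda'_s\|_1^2$ over the unit's past slots. Any two distributions satisfy $\sum\sqrt{PP'}\le1-\|P-P'\|_1^2/8$. Therefore
$$\exp\big(\tfrac12(\mathcal L(\theta')-\mathcal L(\theta))+\tfrac18\Gamma(\theta')\big)$$
is a supermartingale. An episode adds at most $4H$ to $\Gamma$, and $e^{-a}\le1-a/2$ on $[0,1]$. So
$$\exp\Big(\frac1{8H}\sum_{i<k}E_2(\pi_i,\theta')-\frac{\Gamma(\theta')}{4H}\Big)$$
is a supermartingale over episodes.

By Ville's inequality, with probability at least $1-2\delta/3$, both stay below $e^\iota$ for all units and all $\theta'\in\mathcal N$. The first bound shows that the true law is always kept, and that every kept law has $\Gamma\le16\iota$. The second then gives
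$$\sum_{i<k}E_2(\pi_i,\theta^j_k)\le40H\iota .\tag{8}$$

**Regret.** By optimism and stepwise coupling, the regret is at most $1+\sum_j\sum_kE_1(\pi_k,\theta^j_k)$.

Fix $j$ and $z$. Put $U_k=\alpha I+\sum_{i<k}\Sigma_{\pi_i,z}$, and let $\phi_{k,z}$ correspond to $\theta^j_k$. By (7), (8) and $\iota\ge d$,
$$\phi_{k,z}^\top U_k\phi_{k,z}\le\alpha d+160H^2\iota/p^2\le169H^2\iota/p^2 .$$
Since $\mu_{\pi_k}$ has mass at most $H$, Cauchy–Schwarz bounds the integral in (6) by
$$\frac{13H\sqrt\iota}{p}\sqrt{H\operatorname{tr}(U_k^{-1}\Sigma_{\pi_k,z})}.$$
Each trace is at most 1, and hence at most $2\ln(\det U_{k+1}/\det U_k)$. The traces therefore sum to at most $2d\ln(1+K)$. Summing over $k$, $z$ and $j$, the regret is at most
$$1+26\,p^{-1}mH^2N\sqrt{2H\iota dK\ln(1+K)} .$$
Substituting $N=HS$, $d=O(HSC)$ and $\iota=\widetilde O(Nd)$ completes the proof. ∎

### A.8 Proof of Theorem 8

Each family is indexed by a secret $a^*\in\{-1,0,1\}^{H-2}$. The ally starts at 0 and plays $a_t$ at step $t$.

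In (a), (b) and (d), one enemy carries a flag. The flag starts at 1 and becomes 0 once that enemy finds $a_t\ne a^*_t$ for some $t\le H-2$. The ally wins if the flag shown at step $H$ is 1.

**(a)** The enemy starts at distance $r+1$ and copies each action of the ally. It stays at that distance and checks every action.

**(b)** The first enemy starts $r$ cells to the right of the ally and copies its actions. The second carries the flag and starts two cells farther right. At each step it moves to the first enemy's current position plus 2, which is a move of at most one cell.

At step $t+1$, the second enemy's distance from the ally is $r+2-a_t>r$. Its distance from the first enemy is $2-a_t\le r$. So it stays unseen, reads $a_t$ from this gap, and checks the whole secret by step $H$.

**(c)** The enemy stays at position $H+r+1$. At each step it holds three fresh fair bits, indexed by the actions. It also maintains the parity of the bits indexed by $a^*_t$ over $t\le H-2$. The ally's state at step $t+1$ displays the bit indexed by $a_t$. The ally wins if the final parity equals the parity of these $H-2$ displayed bits.

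The displayed bits are always independent and fair. If some $a_t\ne a^*_t$, the final parity is a fair bit independent of them.

**(d)** Use the enemy of (a) at distance $r$, and omit its flag from sightings before step $H$.

**Counting episodes.** In every case, playing $a^*$ wins surely. Draw $a^*$ uniformly, and append one episode that evaluates the learner's output.

Compare with a reference game in which the final flag is always 0, or, in (c), the final parity is a fresh fair bit. The two interactions can be coupled to agree until the ally first plays all of $a^*$. In the reference game the actions are independent of $a^*$, and the win rate is at most $1/2$. Success therefore requires
$$\tfrac34\le\tfrac12+(k+1)\,3^{-(H-2)},$$
which is the stated bound.

For the last claim, modify (a) so that the enemy is detected with probability $p$ at distance $r+1$. These games belong to the model of Section 3. Before the last step, a sighting occurs with probability at most $Hp$ per episode. The same coupling, with reference win rate 0, gives $3/4\le(k+1)(3^{-(H-2)}+Hp)$. ∎
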